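\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\Mm}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Hs}{\mathbf H_s}
\newcommand{\Tk}{\mathbf T_k}
\newcommand{\hh}{\mathsf H}

\title{\textbf{Globally convergent thresholding methods for row-sparse and low-rank recovery from rank-one measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

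\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that for every fixed rank, all $M\times N$ matrices with $s$ nonzero rows can be stably recovered in polynomial time from $O(N+s\ln(\mathrm eM/s))$ Gaussian rank-one measurements. This order is optimal. The method is a variant of iterative hard thresholding that estimates the row space of the current error from the magnitudes of the residuals. It converges linearly from every starting point. The same idea yields blind deconvolution of a randomly coded message of length $N$ and a channel with $s$ unknown delays from $m\gtrsim N+s\ln^4m$ samples, provided the channel occupies a fixed fraction of the frequency band. Neither result needs dominant entries in the signal or an initial guess.
\end{abstract}

\section{Introduction}

Sparse vectors and low-rank matrices can both be recovered efficiently from a number of random measurements close to their degrees of freedom. Much less is known when the two structures occur together. A basic example comes from wireless communication. A message $v$ of length $N$ is encoded and sent through an unknown channel $u$ with only $s$ active paths. The received signal is a linear function of the matrix $uv^\top$, which has rank one and $s$ nonzero rows. It has $sN$ nonzero entries, but only about $s+N$ free parameters.

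We use the notation of Eisenmann, Krahmer, Pfeffer and Uschmajew~\cite{EKPU}. For $k\le\min(s,N)$, let $\Mm_{k,s}$ be the set of matrices in $\R^{M\times N}$ with rank at most $k$ and at most $s\le M$ nonzero rows. The task is to recover $X^*\in\Mm_{k,s}$ from $m$ \emph{rank-one measurements}
\begin{equation}\label{eq:problem}
y=\A(X^*)+e,\qquad \A(X)=\bigl(a_p^\top Xb_p\bigr)_{p=1}^m ,
\end{equation}
where $e$ is noise. If computational cost is ignored, the benchmark for $m$ is
\[
d=k(s+N)+s\ln(\mathrm eM/s).
\]

The usual tools do not reach this benchmark. Combining convex penalties for the two structures is essentially no better than using one of them~\cite{Oymak}. Iterative hard thresholding (IHT) requires the metric projection onto $\Mm_{k,s}$, which is intractable in general~\cite{FGJR,EKPU}. Near-optimal global guarantees exist for nested measurements, which are designed so that the two structures can be treated one after the other~\cite{BR,FGJR}. For unstructured measurements, local convergence has been shown for IHT with quasi-optimal projections and its Riemannian version~\cite{EKPU}, and for reweighted least squares~\cite{KM}. Sparse power factorization comes with an efficient initialization, but at a near-optimal rate only when a few entries of the sparse factor dominate~\cite{LWB,GKS}.

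The situation in blind deconvolution is similar. If the delays of the channel are known and its spectrum is flat, then $s+N$ samples suffice up to logarithmic factors~\cite{ARR}. For unknown supports, the guarantees for convex and hierarchical methods grow at least like the product $sN$~\cite{Chi,Flinth,FRW}. Near-linear bounds have been obtained under additional assumptions: dominant entries and two random dictionaries~\cite{LLJB}, known signs~\cite{AAHJ}, or several transmissions through the same channel~\cite{AD}.

Whether efficient recovery from a near-minimal number of measurements is possible without a given initialization is raised as an open problem in~\cite{EKPU}; see also~\cite{FGJR}. That paper singles out rank-one measurements because they make Riemannian iterations cheap. It also points out that they lack the restricted isometry property (RIP), so that even its local theory may not apply to them.

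\subsubsection*{Contribution and outline}

We answer this question positively for row-sparse matrices of bounded rank and Gaussian rank-one measurements. The rank-one form of the measurements is what makes this possible. For independent standard Gaussian vectors $a$ and $b$,
\[
\E\,(a^\top Zb)^2(bb^\top-I)=2Z^\top Z .
\]
The magnitudes of the measurements therefore reveal the row space of $Z$, through an estimation problem in which neither $M$ nor $s$ appears. The vector $a$ acts only as multiplicative noise. Once the row space is known approximately, what remains is ordinary sparse recovery.

In section~\ref{sec:iht} we apply this to the error of the current iterate in every step of IHT. Theorem~\ref{thm:main} shows that the resulting method recovers all of $\Mm_{k,s}$ stably, from any starting point, if
\[
m\ge Ck\ln(2k)\,d .
\]
For fixed $k$ this is optimal up to a constant. No condition number enters. In section~\ref{sec:riem} we prove a dimension-free convergence radius for Riemannian steps when $m\ge Cd$. For a fixed matrix with $\|X^*\|_F\le\kappa\sigma_k(X^*)$, this reduces the global requirement to $m\ge C(d+k^2N\ln(2\kappa))$.

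Section~\ref{sec:bd} treats blind deconvolution with a deterministic channel that is sparse in the time domain. Theorem~\ref{thm:bd} shows that, up to logarithmic factors, unknown delays can be handled with the number of samples required in~\cite{ARR} for known delays. For recovery to polynomial accuracy, the usual spectral flatness assumption can be replaced by a weaker bandwidth condition, which permits codes of constant rate.

Several ingredients are known. Weighted second moments underlie principal Hessian directions~\cite{Li} and spectral methods for phase retrieval~\cite{NJS,CC}, including models with an unknown noisy link~\cite{NWL}. Projecting the search direction before thresholding is the head and tail scheme of~\cite{HIS}. The $\ell_1$ isometry for rank-one measurements appears in~\cite{CZ}, and bounded functions of the residual with an $\ell_1$ step size were used in IHT in~\cite{FS,FGJR}. Alternating updates and sample splitting follow~\cite{LWB,JNS}. To our knowledge, the use of magnitudes to separate the two structures is new, as are the resulting guarantees.

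We make no claim about dense Gaussian measurement matrices or about bisparse matrices, and we do not know whether $m=O(d)$ suffices for every $k$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Iterative hard thresholding for rank-one measurements}\label{sec:iht}

In this section and the next, all $a_p\sim\mathcal N(0,I_M)$ and $b_p\sim\mathcal N(0,I_N)$ are independent. We use Bernstein's inequality in the following form~\cite[Thm.~2.10]{BLM}. If independent real or complex variables satisfy $\sum_p\E|W_p|^j\le j!\,V\sigma^{j-2}$ for all $j\ge2$, then
\begin{equation}\label{eq:bernstein}
\Bigl|\sum_p(W_p-\E W_p)\Bigr|\le C\bigl(\sqrt{Vx}+\sigma x\bigr)
\end{equation}
with probability at least $1-4\mathrm e^{-x}$.

\subsection{Projections and row spaces}

Let $Y_T$ be the matrix $Y$ with all rows outside $T$ set to zero. The map $\Hs$ keeps $s$ rows of largest norm, and $\Tk$ returns a best rank-$k$ approximation. Their composition $\Tk\circ\Hs$ is the quasi-optimal projection onto $\Mm_{k,s}$ used in~\cite{EKPU}. We need the following standard estimate.

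\begin{lemma}\label{lem:proj}
For $X\in\Mm_{k,s}$ and any $Y$,
\[
\|(\Tk\circ\Hs)(Y)-X\|_F\le2\|\Hs(Y)-X\|_F\le4\max_{|T|\le2s}\|(Y-X)_T\|_F .
\]
\end{lemma}

\begin{proof}
Since $\rank X\le k$, the matrix $\Tk(\Hs(Y))$ is at least as close to $\Hs(Y)$ as $X$ is. This gives the first inequality. Let $T$ be the union of the row supports of $X$ and $\Hs(Y)$. Then $\Hs(Y)$ is a best approximation of $Y_T$ with $s$ nonzero rows, so it is at least as close to $Y_T$ as $X$ is. This gives the second.
\end{proof}

For $t\in\R^m$ define
\[
G(t)=\frac1m\sum_{p=1}^m\sin(t_p)\,a_pb_p^\top,\qquad
Q(t)=\frac1m\sum_{p=1}^m\cos(t_p)\,(I-b_pb_p^\top).
\]
The matrix $G(t)$ is a substitute for $\frac1m\A^*(t)$, while $Q(t)$ depends on $t$ only through the magnitudes $|t_p|$. Sine and cosine are convenient because they are bounded and Lipschitz, and because the expectations
\[
\bar G(Z)=\E\,G(\A(Z)),\qquad \bar Q(Z)=\E\,Q(\A(Z))
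\]
can be computed exactly. Deviations will be measured using the sets
\[
\K=\{Z\in\Mm_{2k,3s}:\|Z\|_F\le1\},\qquad
\K'=\{H\in\R^{N\times N}:\rank H\le2k,\ \|H\|_F\le1\}
\]
and the norms $\|G\|_\K=\max_{Z\in\K}\langle G,Z\rangle_F$ and $\|Q\|_{\K'}=\max_{H\in\K'}\langle Q,H\rangle_F$. For a symmetric matrix $Q$, let $\Pi(Q)$ be the orthogonal projector onto the span of eigenvectors for its $\min(2k,N)$ algebraically largest eigenvalues.

\begin{proposition}\label{prop:mean}
Let $\rank Z\le2k$ and $\|Z\|_F\le\frac12$. Then for every symmetric $Q$,
\[
\|\bar G(Z)-Z\|_F\le\tfrac32\|Z\|_F^3,\qquad
\|Z(I-\Pi(Q))\|_F^2\le6\sqrt k\,\|Q-\bar Q(Z)\|_{\K'} .
\]
\end{proposition}

\begin{proof}
For fixed $x$ we have $\E\cos(a^\top x)=\mathrm e^{-\|x\|_2^2/2}$ and $\E\sin(a^\top x)a=\mathrm e^{-\|x\|_2^2/2}x$. We use this with $x=Zb$. The standard Gaussian density multiplied by $\mathrm e^{-\|Zb\|_2^2/2}$ equals $\det(I+Z^\top Z)^{-1/2}$ times the density of $\mathcal N(0,(I+Z^\top Z)^{-1})$. Therefore
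\[
\bar G(Z)=ZD,\qquad\bar Q(Z)=Z^\top ZD,\qquad D=\det(I+Z^\top Z)^{-1/2}(I+Z^\top Z)^{-1}.
\]
The eigenvalues of $D$ are at most $1$ and at least $\exp(-\frac32\|Z\|_F^2)\ge1-\frac32\|Z\|_F^2$. This proves the first claim and shows $\bar Q(Z)\succeq\frac12Z^\top Z$.

Let $\Pi=\Pi(Q)$, and let $\Pi_*$ be an orthogonal projector of the same rank whose range contains the row space of $Z$. Then $\langle Q,\Pi_*\rangle_F\le\langle Q,\Pi\rangle_F$, and hence
\begin{align*}
\tfrac12\|Z(I-\Pi)\|_F^2&\le\langle\bar Q(Z),I-\Pi\rangle_F=\langle\bar Q(Z),\Pi_*-\Pi\rangle_F\\
&\le\langle\bar Q(Z)-Q,\Pi_*-\Pi\rangle_F\le2\sqrt{2k}\,\|Q-\bar Q(Z)\|_{\K'} .\qedhere
\end{align*}
\end{proof}

\subsection{IHT with residual subspaces}

Riemannian IHT restricts the search direction to a subspace determined by the current iterate. Proposition~\ref{prop:mean} suggests using a subspace determined by the current residual. This leads to Algorithm~\ref{alg:iht}. If the residual vanishes, we set $X_{\ell+1}=X_\ell$.

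\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Vectors $a_p,b_p$, measurements $y$, any $X_0\in\Mm_{k,s}$}
\For{$\ell=0,1,\dots$}{
Set $r=y-\A(X_\ell)$ and $\rho=16\|r\|_1/m$\;
Compute $\Pi=\Pi(Q(r/\rho))$\;
Compute $X_{\ell+1}=(\Tk\circ\Hs)\bigl(X_\ell+\rho\,G(r/\rho)\,\Pi\bigr)$\;
}
\caption{IHT with residual subspaces}\label{alg:iht}
\end{algorithm}

The matrix to be thresholded has rank at most $3k$ and can be assembled in factored form, as in~\cite[Sec.~3.2]{EKPU}. With the usual cost for eigenvalue and singular value decompositions, one iteration takes $O(mk(M+N)+mN^2)$ operations. No $M\times N$ matrix has to be formed.

\subsection{Convergence}

The iterates depend on the measurements, so we need concentration that is uniform in $Z$.

\begin{lemma}\label{lem:uniform}
Let $0<\varepsilon\le\frac12$ and $m\ge C\varepsilon^{-2}\ln(1/\varepsilon)\,d$. There is $\delta$ with $c\varepsilon/\ln(1/\varepsilon)\le\delta\le\frac1{80}$ such that, with probability at least $1-2\mathrm e^{-c\varepsilon^2m}$, the following holds for all $Z\in\K$:
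\begin{equation}\label{eq:l1}
\tfrac12\|Z\|_F\le\tfrac1m\|\A(Z)\|_1\le2\|Z\|_F ,
\end{equation}
and every $t\in\R^m$ with $\|t-\A(Z)\|_1\le\delta m$ satisfies
\begin{equation}\label{eq:uniform}
\|G(t)-\bar G(Z)\|_\K\le\varepsilon,\qquad\|Q(t)-\bar Q(Z)\|_{\K'}\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
We first construct nets. The $n_1\times n_2$ matrices of rank at most $r$ and Frobenius norm one contain a $\delta$-net with at most $(9/\delta)^{(n_1+n_2+1)r}$ elements~\cite[Lemma~3.1]{CP}. Apply this to each row support and discretize the norm. For $\delta\le\frac14$ we obtain $\K_\delta\subset\K$ with $\ln|\K_\delta|\le Cd\ln(1/\delta)$, such that every $Z\in\K$ has a neighbor $Z'\in\K_\delta$ with $\|Z-Z'\|_F\le\delta$ and $Z-Z'\in\Mm_{4k,3s}$. Splitting the SVD of $Z-Z'$ into two parts shows that every seminorm $f$ satisfies
\begin{equation}\label{eq:split}
f(Z-Z')\le\sqrt2\,\delta\max_\K f .
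\end{equation}
In particular, $\|G\|_\K\le2\max_{Y\in\K_{1/4}}|\langle G,Y\rangle_F|$. The same holds for $\K'$, with a net satisfying $\ln|\K'_{1/4}|\le CkN$.

Consider all pairs $(\phi,q)$ of the form
\[
\bigl(\sin,\ a^\top Yb\bigr),\quad Y\in\K_{1/4},\qquad\text{or}\qquad
\bigl(\cos,\ \tr H-b^\top Hb\bigr),\quad H\in\K'_{1/4}.
\]
Each $q$ is a centered Gaussian quadratic form with $\E q^2\le2$, so it is subexponential with an absolute constant. Put $\eta=\varepsilon/20$. Choose $\tau=C\ln(1/\varepsilon)\ge1$ such that $\E(|q|-\tau)_+\le\eta$ for all these $q$, and put $\delta=\eta/(2\tau)$. The variables
\[
\phi(a^\top Z'b)\,q,\qquad(|q|-\tau)_+,\qquad|a^\top Z'b|\qquad(Z'\in\K_\delta)
\]
are subexponential with an absolute constant, and there are at most $\exp(Cd\ln(1/\varepsilon))$ of them. By~\eqref{eq:bernstein} and a union bound, with the stated probability all their empirical means are within $\eta$ of their expectations. We work on this event.

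We have $\E|a^\top Zb|=\sqrt{2/\pi}\,\E\|Zb\|_2$. By rotation invariance and Jensen's inequality, this lies between $\frac2\pi\|Z\|_F$ and $\|Z\|_F$. Let $\Lambda=\max_\K\frac1m\|\A(\cdot)\|_1$. By~\eqref{eq:split}, $\Lambda\le1+\eta+\sqrt2\delta\Lambda$. Hence $\Lambda\le2$ and $\|\A(Z-Z')\|_1\le3\delta m$. If $\|Z\|_F=1$, then
\[
\tfrac1m\|\A(Z)\|_1\ge\tfrac2\pi(1-\delta)-\eta-3\delta\ge\tfrac12 .
\]
This proves~\eqref{eq:l1}.

Now let $\|t-\A(Z)\|_1\le\delta m$ and $t'=\A(Z')$, so that $\|t-t'\|_1\le4\delta m$. Write $q_p=q(a_p,b_p)$. Since $\phi$ is $1$-Lipschitz and bounded by one,
\[
|\phi(t_p)-\phi(t_p')|\,|q_p|\le\tau|t_p-t_p'|+2(|q_p|-\tau)_+ .
\]
The mean of the right side over $p$ is at most $4\tau\delta+4\eta=6\eta$. By the Cauchy--Schwarz inequality, replacing $Z'$ with $Z$ changes $\E\,\phi(a^\top Z'b)q$ by at most $\sqrt2\delta\le\eta$. Altogether,
\[
\Bigl|\frac1m\sum_p\phi(t_p)q_p-\E\,\phi(a^\top Zb)q\Bigr|\le8\eta .
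\]
The left side is $|\langle G(t)-\bar G(Z),Y\rangle_F|$ or $|\langle Q(t)-\bar Q(Z),H\rangle_F|$. Both norms in~\eqref{eq:uniform} are therefore at most $16\eta\le\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge Ck\ln(2k)\,d$. With probability at least $1-2\mathrm e^{-cm/k}$, the following holds simultaneously for all $X^*,X_0\in\Mm_{k,s}$ and all $e\in\R^m$. The iterates of Algorithm~\ref{alg:iht} for the data~\eqref{eq:problem} satisfy
\[
\|X_\ell-X^*\|_F\le2^{-\ell}\|X_0-X^*\|_F+C\sqrt k\ln(2k)\,\frac{\|e\|_1}m\qquad\text{for all }\ell\ge0 .
\]
\end{theorem}

\begin{proof}
Fix $0<c_0\le10^{-3}$ with $132(c_0+\sqrt{6c_0})\le\frac14$, and apply Lemma~\ref{lem:uniform} with $\varepsilon=c_0/\sqrt k$. Write $\theta_\ell=\|X_\ell-X^*\|_F$ and $\nu=\|e\|_1/m$. Since $1/\delta\le C\sqrt k\ln(2k)$, it suffices to prove
\[
\theta_{\ell+1}\le\max\{\theta_\ell/2,\ C\nu/\delta\}.
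\]
We have $r=\A(X^*-X_\ell)+e$ with $X^*-X_\ell\in\Mm_{2k,2s}$, so~\eqref{eq:l1} gives
\begin{equation}\label{eq:rho}
8\theta_\ell-16\nu\le\rho\le32\theta_\ell+16\nu .
\end{equation}
If $r=0$, then $\theta_{\ell+1}=\theta_\ell\le2\nu$. Otherwise put $Z=(X^*-X_\ell)/\rho$, $G=G(r/\rho)$ and $Q=Q(r/\rho)$. Then
\[
X_\ell+\rho\,G\Pi-X^*=\rho\bigl[(G-Z)\Pi-Z(I-\Pi)\bigr].
\]
For $|T|\le2s$, the map $R\mapsto(R\Pi)_T$ is an orthogonal projection onto a subspace of $\Mm_{2k,2s}$. Hence $\|(R\Pi)_T\|_F\le\|R\|_\K$ for all $R$.

Suppose that $\nu\le\delta\theta_\ell$. Then $7\theta_\ell\le\rho\le33\theta_\ell$. Thus $\|Z\|_F\le\frac17$ and $\|r/\rho-\A(Z)\|_1\le\delta m$, so~\eqref{eq:uniform} applies. Lemma~\ref{lem:proj} and Proposition~\ref{prop:mean} yield
\begin{align}
\theta_{\ell+1}&\le4\rho\Bigl(\tfrac32\|Z\|_F^3+\|G-\bar G(Z)\|_\K+\bigl(6\sqrt k\,\|Q-\bar Q(Z)\|_{\K'}\bigr)^{1/2}\Bigr)\notag\\
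&\le\Bigl(\tfrac6{49}+132\bigl(c_0+\sqrt{6c_0}\bigr)\Bigr)\theta_\ell\le\tfrac12\theta_\ell .\label{eq:step}
\end{align}

Suppose instead that $\nu>\delta\theta_\ell$. Since the sine is bounded by one,~\eqref{eq:l1} implies $\|G\|_\K\le2$. Lemma~\ref{lem:proj} and~\eqref{eq:rho} then give $\theta_{\ell+1}\le4(\theta_\ell+2\rho)\le C\nu/\delta$.
\end{proof}

\begin{remark}
For fixed $k$, the number of measurements is optimal by the standard packing argument. Suppose that with probability at least $\frac12$ some decoder, efficient or not, has error at most $C_0\|e\|_1/m$ for all $X^*\in\Mm_{k,s}$ and all $e$. The set $\Mm_{k,s}$ contains subspaces of dimensions $ks$ and $kN$, so $m\ge k\max(s,N)$.

For $s<M$ it also contains at least $(M/4s)^{s/2}$ matrices of norm one with mutual distances at least one~\cite[Lemma~10.12]{FR}. Their images under $\A$ must be $1/C_0$-separated in the norm $\frac1m\|\cdot\|_1$. By Markov's inequality, with probability at least $\frac34$ half of these images lie in the ball of radius $8$. Comparing volumes gives $(1+16C_0)^m\ge\frac12(M/4s)^{s/2}$. Together the two bounds show $m\ge c(C_0)\,d$.
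\end{remark}

\section{Riemannian steps and the dependence on the rank}\label{sec:riem}

The factor $k\ln(2k)$ in Theorem~\ref{thm:main} comes only from the uniform estimate for $Q$. Near the solution, $Q$ is not needed. Let $X_\ell=U\Sigma V^\top$ be a compact SVD of rank $k$, and let
\[
\mathbf P_\ell(Z)=Z-(I-UU^\top)Z(I-VV^\top)
\]
be the projection onto the tangent space of the rank-$k$ manifold. With $r$ and $\rho$ as in Algorithm~\ref{alg:iht}, consider
\begin{equation}\label{eq:riem}
X_{\ell+1}=(\Tk\circ\Hs)\bigl(X_\ell+\rho\,\mathbf P_\ell(G(r/\rho))\bigr).
\end{equation}
This is the Riemannian IHT step of~\cite{EKPU} with step size $1/m$, except that each residual $r_p$ is replaced by $\rho\sin(r_p/\rho)$. In this section we assume $e=0$.

\begin{proposition}\label{prop:riem}
Let $m\ge Cd$. With probability at least $1-2\mathrm e^{-cm}$, the following holds for all $X^*\in\Mm_{k,s}$ of rank $k$ and all $X_\ell\in\Mm_{k,s}$ with $\|X_\ell-X^*\|_F\le\sigma_k(X^*)/16$. The step~\eqref{eq:riem} is well defined and satisfies $\|X_{\ell+1}-X^*\|_F\le\frac12\|X_\ell-X^*\|_F$.
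\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:uniform} with $\varepsilon=c_0$ and keep the notation of the previous proof. We may assume $\theta_\ell>0$. The matrix $X_\ell$ has rank $k$ because $\theta_\ell<\sigma_k(X^*)$, and $8\theta_\ell\le\rho\le32\theta_\ell$ by~\eqref{eq:rho}. We have
\[
X_\ell+\rho\,\mathbf P_\ell(G)-X^*=\rho\,\mathbf P_\ell(G-Z)-(I-UU^\top)X^*(I-VV^\top).
\]
Inserting $X^*=X^*(X^*)^\dagger X^*$ shows that the last term has norm at most $\theta_\ell^2/\sigma_k(X^*)\le\theta_\ell/16$; compare~\cite[Lemma~4.1]{Wei}.

Enlarge the set $T$ in Lemma~\ref{lem:proj} by the row support of $X_\ell$. Restriction to $T$ then commutes with $\mathbf P_\ell$, and their product is an orthogonal projection onto a subspace of $\Mm_{2k,3s}$. Hence $\|(\mathbf P_\ell(G-Z))_T\|_F\le\|G-Z\|_\K\le c_0+\frac32\|Z\|_F^3$. We conclude that
\[
\theta_{\ell+1}\le\bigl(128c_0+\tfrac3{32}+\tfrac14\bigr)\theta_\ell\le\tfrac12\theta_\ell .\qedhere
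\]
\end{proof}

To reach this neighborhood, we can compute $Q$ from separate samples. Divide the measurements into a main batch of size $m_0$ and $L=\lceil\log_2(16\kappa)\rceil$ further batches of size $m_1$. Run $L$ steps of Algorithm~\ref{alg:iht} from $X_0=0$. In each step compute $\rho$ and $G$ from the main batch, and $Q$ from the residuals of a new batch, scaled by the same $\rho$. Then continue with~\eqref{eq:riem} on the main batch.

\begin{theorem}\label{thm:rank}
Fix $X^*\in\Mm_{k,s}$ of rank $k$ with $\|X^*\|_F\le\kappa\sigma_k(X^*)$. Let $m_0\ge Cd$ and $m_1\ge Ck^2N$. With probability at least $1-2\mathrm e^{-cm_0}-2L\mathrm e^{-cm_1/k}$, this method satisfies $\|X_\ell-X^*\|_F\le2^{-\ell}\|X^*\|_F$ for all $\ell$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:uniform} with $\varepsilon=c_0$ to the main batch. This gives~\eqref{eq:rho} and $\|G-\bar G(Z)\|_\K\le c_0$ in every step. In each of the first $L$ steps, $Z=(X^*-X_\ell)/\rho$ is independent of the new batch. Bernstein's inequality and a union bound over $\K'_{1/4}$ give $\|Q-\bar Q(Z)\|_{\K'}\le c_0/\sqrt k$, except with probability $2\exp(CkN-cm_1/k)$. Thus~\eqref{eq:step} holds for $\ell<L$. Then $\theta_L\le\sigma_k(X^*)/16$, and Proposition~\ref{prop:riem} applies to all later steps.
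\end{proof}

In total, $O(d+k^2N\ln(2\kappa))$ measurements suffice. This is $O(d)$ for every rank with $kN\ln(2\kappa)\le s$.

\section{Blind deconvolution with sparse channels}\label{sec:bd}

A message $v\in\CC^N$ is encoded as $Ev$, where $E\in\CC^{m\times N}$ has independent standard complex Gaussian entries. The receiver observes the circular convolution of $Ev$ with an $s$-sparse channel $u$, plus noise. Applying the unitary discrete Fourier transform $F$ gives
\begin{equation}\label{eq:bd}
y=(\Phi u)\odot(Bv)+e .
\end{equation}
Here $\odot$ is the entrywise product, $\Phi=\sqrt mF$, and $B=FE$ is again standard complex Gaussian. We denote its rows by $b_p^\hh$ and normalize $\|v\|_2=1$. These are rank-one measurements of $uv^\top$, but the side that acts on the sparse factor is now deterministic.

To include subsampling in frequency, we allow any fixed $\Phi\in\CC^{m\times M}$ with
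\begin{equation}\label{eq:phi}
|\Phi_{pi}|\le1,\qquad\Bigl|\tfrac1m\|\Phi z\|_2^2-\|z\|_2^2\Bigr|\le\delta_0\|z\|_2^2\quad\text{for all $4s$-sparse }z,
\end{equation}
where $\delta_0=2^{-13}$. For $\Phi=\sqrt mF$ this is automatic. We put $n=\max(m,M)$.

Some condition on the channel is necessary. If $\Phi u$ has fewer than $N$ nonzero entries, which can happen for a Dirac comb, then $v$ is not determined even when $u$ is known. The customary parameter is the spectral flatness $\mu=\|\Phi u\|_\infty/\|u\|_2$ from~\cite{ARR}. We mainly use the \emph{effective bandwidth}
\[
\lambda=\min\bigl\{|\Omega|:\ \|(\Phi u)_\Omega\|_2^2\ge\tfrac12\|\Phi u\|_2^2\bigr\}.
\]
It satisfies $\lambda\ge m/(4\mu^2)$ and can be much larger than this bound.

\subsection{An alternating method}

Algorithm~\ref{alg:bd} first estimates the message from the magnitudes $|y_p|$, without using $\Phi$. It then alternates between a thresholding step for the channel and a least squares step for the message. The number $K$ is an absolute constant. Ties and degenerate cases are resolved by any fixed rule.

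\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Matrices $\Phi$ and $B$, measurements $y$, sparsity $s$, integer $J$}
Assign each $p\le m$ independently to $\Omega_0$ with probability $1/2$, and to each of $\Omega_1,\dots,\Omega_{2J}$ with probability $1/(4J)$\;
Set $R=K(N+\ln n)$ and round $\|y_{\Omega_0}\|_2^2/R$ up to a power of two $\tau$\;
Set $u_0=0$ and let $v_0$ be a unit eigenvector for the largest eigenvalue of
$Q=\sum_{p\in\Omega_0}\min(|y_p|^2,\tau)\,(b_pb_p^\hh-I)$\;
\For{$\ell=0,1,\dots$}{
Set $\omega=4J\,\mathbf 1_{\Omega_{\ell+1}}$ if $\ell<J$, and $\omega=\mathbf 1$ otherwise\;
Set $r=y-(\Phi u_\ell)\odot(Bv_\ell)$ and $\Delta_\ell=\frac1m\Phi^\hh(\omega\odot\overline{Bv_\ell}\odot r)$\;
Compute $\tilde u=\Hs(u_\ell+\Delta_\ell)$\;
Compute $\tilde v=\argmin_x\|(y-(\Phi\tilde u)\odot(Bx))_{\Omega_0}\|_2$\;
Set $u_{\ell+1}=\|\tilde v\|_2\,\tilde u$ and $v_{\ell+1}=\tilde v/\|\tilde v\|_2$\;
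}
\caption{Blind deconvolution with unknown delays}\label{alg:bd}
\end{algorithm}

Only the channel updates use new samples. All message updates reuse $\Omega_0$, which is why no logarithm multiplies $N$ in the following result.

\begin{theorem}\label{thm:bd}
There are absolute constants $K,C,c>0$ with the following property. Let $\Phi$ satisfy~\eqref{eq:phi}. Fix an $s$-sparse $u\ne0$, a unit vector $v$, and $e$ with $\|e\|_2\le c\sqrt m\|u\|_2$. Let $J\ge\log_2n$ and assume
\begin{equation}\label{eq:bdcond}
\lambda\ge CN,\qquad m\ge CsJ^2\ln^2n .
\end{equation}
Then, with probability at least $1-1/n$, Algorithm~\ref{alg:bd} applied to~\eqref{eq:bd} satisfies
\begin{equation}\label{eq:bdresult}
\|u_\ell v_\ell^\top-uv^\top\|_F\le4^{-\ell}\|u\|_2+44\,\frac{\|e\|_2}{\sqrt m}
\end{equation}
for all $\ell\le J$. If in addition $e=0$ and $m\ge C\mu^2N$, then~\eqref{eq:bdresult} holds for all $\ell$, so the iterates converge to $uv^\top$.
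\end{theorem}

\begin{remark}
Let $\Phi=\sqrt mF$ and $\|u\|_2=1$. The Cauchy--Schwarz inequality gives $\lambda\ge m^2/(4\|\Phi u\|_4^4)$. If the nonzero differences of the delays are distinct modulo $m$, then $\|\Phi u\|_4^4\le2m$, so $\lambda\ge m/8$ for all path gains. This includes equal gains, for which $\mu^2=s$. For arbitrary delays and gains with independent uniform phases, $\E\|\Phi u\|_4^4\le2m$, so $\lambda\ge\eta m/8$ with probability at least $1-\eta$. For such channels, $m\gtrsim N+s\ln^4m$ samples give any fixed inverse polynomial accuracy, up to the noise level.
\end{remark}

\subsection{Auxiliary estimates}

For the rest of the paper we assume the hypotheses of Theorem~\ref{thm:bd}. The constant $K$ is chosen first, and then $c$ and $C$. We rescale so that $\|u\|_2=1$. The threshold $\tau$ then ranges over a fixed geometric progression with ratio two, which is all we use about the rounding. Put
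\[
g=\Phi u,\qquad\zeta=Bv,\qquad\nu=\|e\|_2/\sqrt m,\qquad\chi_p=\mathbf 1\{p\in\Omega_0\}.
\]
By~\eqref{eq:phi}, $m/2\le\|g\|_2^2\le2m$ and $|g_p|^2\le\mu^2\le s$. Hence $\lambda\ge m/(4s)$. By~\eqref{eq:bdcond}, we may therefore assume that $\lambda/R$ exceeds any given constant. Note also that $n\ge m\ge\lambda$. We call an event \emph{likely} if it fails with probability $O(n^{-3})$.

Let $P=\{p:|g_p|^2\le\|g\|_2^2/\lambda\}$. Its complement has fewer than $\lambda$ elements, so the definition of $\lambda$ gives
\begin{equation}\label{eq:P}
\|g_P\|_2^2\ge m/4,\qquad|g_p|^2\le2m/\lambda\quad\text{for }p\in P .
\end{equation}

We need two known tools. The first is Chevet's inequality~\cite[Sec.~8.7]{Ver}, combined with Gaussian concentration and applied to real and imaginary parts. For a fixed bounded set $\mathcal S\subset\CC^m$ and a standard Gaussian vector $\gamma$, it is likely that
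\begin{equation}\label{eq:chevet}
\sup_{x\in\mathcal S}\|B^\hh x\|_2\le C\Bigl(\E\sup_{x\in\mathcal S}|x^\hh\gamma|+\sqrt{N+\ln n}\,\sup_{x\in\mathcal S}\|x\|_2\Bigr).
\end{equation}
The second is the RIP estimate of Krahmer, Mendelson and Rauhut.

\begin{lemma}\label{lem:kmr}
Let $\gamma$ be a standard complex Gaussian vector, or a real vector with independent centered entries of variance one and modulus at most two. Then it is likely that
\[
\Bigl|\tfrac1m\|\gamma\odot\Phi z\|_2^2-\|z\|_2^2\Bigr|\le2\delta_0\|z\|_2^2\quad\text{for all $4s$-sparse }z .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be a set of matrices with Frobenius norms at most $d_F$ and spectral norms at most $d_2$. Let $\Gamma$ be its $\gamma_2$-functional in the spectral norm. For a vector $\gamma$ with independent, centered, uniformly subgaussian entries of variance one,~\cite[Thm.~3.1]{KMR} states that
\[
\sup_{V\in\mathcal V}\bigl|\|V\gamma\|_2^2-\|V\|_F^2\bigr|\le C\bigl(\Gamma(\Gamma+d_F)+d_Fd_2\bigr)+x
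\]
except with probability $2\exp(-c\min\{x^2d_2^{-2}(\Gamma+d_F)^{-2},\,xd_2^{-2}\})$.

Take $V_z=m^{-1/2}\diag(\Phi z)$ for $4s$-sparse unit vectors $z$. In the complex Gaussian case use $2^{-1/2}[V_z,\mathrm iV_z]$. Then $d_F=\sqrt2$ and $d_2=2\sqrt{s/m}$ are admissible. The entropy estimate of Rudelson and Vershynin, which uses only $|\Phi_{pi}|\le1$, gives $\Gamma\le C\sqrt{s/m}\ln^2n$; see~\cite[Lemma~12.37 and the proof of Lemma~12.36]{FR}. Since~\eqref{eq:bdcond} implies $m\ge Cs\ln^4n$, the choice $x=\delta_0/2$ bounds the supremum by $\delta_0$. Now use~\eqref{eq:phi}.
\end{proof}

We next show that the magnitudes alone give a constant correlation with the message.

\begin{lemma}\label{lem:init}
It is likely that $|v_0^\hh v|\ge\frac12$.
\end{lemma}

\begin{proof}
The sum $\sum_p\chi_p|g_p\zeta_p|^2$ has mean in $[m/4,m]$. Since $|g_p|^2\le s$, Bernstein's inequality shows that it deviates by more than $m/8$ with probability at most $4\mathrm e^{-cm/s}$. For $\nu\le\frac1{10}$ it is therefore likely that $m/16\le\|y_{\Omega_0}\|_2^2\le2m$. In that case $m/(16R)\le\tau\le4m/R$, which leaves at most seven values of $\tau$. By a union bound, we may treat $\tau$ as a fixed number in this range.

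Put $h_p=\chi_p\min(|y_p|^2,\tau)$ and
\[
q=v^\hh Qv=\sum_ph_p(|\zeta_p|^2-1).
\]
Each $|\zeta_p|^2$ is distributed as a standard exponential variable $W$, and integration by parts gives $\E f(W)(W-1)=\E\,Wf'(W)$. If $e=0$, it follows that
\[
\E q=\frac12\sum_p|g_p|^2\,\E\bigl[W\mathbf 1\{|g_p|^2W\le\tau\}\bigr].
\]
For $p\in P$ we have $|g_p|^2\le\tau$, so the last expectation is at least $1-2/\mathrm e>\frac14$. By~\eqref{eq:P}, $m/32\le\E q\le m$. Noise changes $h_p$ by at most $2|g_p\zeta_pe_p|+|e_p|^2$, and hence changes $\E q$ by at most $C\nu m$.

Since $h_p^j\le\tau^{j-1}|y_p|^2$, inequality~\eqref{eq:bernstein} applies to $q$ with $V=Cm\tau$ and $\sigma=C\tau$. Thus it is likely that $|q-\E q|\le Cm/\sqrt K$. For large $K$ and small $\nu$ we obtain $m/50\le q\le2m$. Together with $\sum_ph_p\le2m$, this gives
\[
\sum_ph_p^2\le2m\tau,\qquad\sum_ph_p^2|\zeta_p|^2\le4m\tau .
\]

Write $b_p=\bar\zeta_pv+b_p'$. The vectors $b_p'$ are standard Gaussian in $v^\perp$ and independent of $\zeta$ and $h$. The remaining blocks of $Q$ with respect to $\CC v\oplus v^\perp$ are
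\[
\sum_ph_p\zeta_pb_p'\qquad\text{and}\qquad\sum_ph_p\bigl(b_p'b_p'^{\,\hh}-I_{v^\perp}\bigr).
\]
Condition on $\zeta$ and $h$. The first block is then a Gaussian vector. For the second, apply~\eqref{eq:bernstein} to the quadratic form on a $\frac14$-net of the unit sphere of $v^\perp$. It is likely that both norms are at most
\[
C\Bigl(\sqrt{m\tau(N+\ln n)}+\tau(N+\ln n)\Bigr)\le Cm/\sqrt K .
\]
For large $K$ this gives $\|Q-qvv^\hh\|\le q/4$ in the spectral norm. Then $q\le v_0^\hh Qv_0\le q|v_0^\hh v|^2+q/4$, which proves the claim.
\end{proof}

The least squares step is stable uniformly over all channel estimates near the true one.

\begin{lemma}\label{lem:ls}
It is likely that for all $\tilde g$ with $\|\tilde g-g\|_2\le\sqrt m/16$ and all $x\in\CC^N$,
\[
\|(\tilde g\odot Bx)_{\Omega_0}\|_2\ge\tfrac1{16}\sqrt m\,\|x\|_2 .
\]
\end{lemma}

\begin{proof}
For unit vectors $x$ define
\[
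f_g(x)=\Bigl(\sum_{p\in P}\chi_p|g_p|^2\min(|b_p^\hh x|^2,1)\Bigr)^{1/2}.
\]
By~\eqref{eq:P}, $\E f_g(x)^2\ge(1-1/\mathrm e)m/8>m/13$ and $\sum_{p\in P}|g_p|^4\le4m^2/\lambda$. Hoeffding's inequality gives $f_g(x)\ge\sqrt m/4$ except with probability $\mathrm e^{-c\lambda}$.

The Lipschitz constant of $f_g$ is at most $\|\diag(g_P)B\|$. By~\eqref{eq:chevet} and~\eqref{eq:P}, this is likely at most $C\sqrt m$. A net of the sphere with small constant mesh has $\mathrm e^{CN}$ points. Since $\lambda/R$ is large, it is likely that $f_g\ge\sqrt m/8$ on the whole sphere. Finally,
\[
\|(\tilde g\odot Bx)_{\Omega_0}\|_2\ge f_{\tilde g}(x)\ge f_g(x)-\|\tilde g-g\|_2 .\qedhere
\]
\end{proof}

\subsection{Convergence}

For the $\ell$-th iterate, put
\[
\alpha=v_\ell^\hh v,\qquad w=v-\alpha v_\ell,\qquad z=\alpha u-u_\ell,\qquad\xi=Bv_\ell .
\]
Then $uv^\top-u_\ell v_\ell^\top=zv_\ell^\top+uw^\top$, where $w\perp v_\ell$ and $z$ is $2s$-sparse. The error $\theta_\ell=\|u_\ell v_\ell^\top-uv^\top\|_F$ and the residual satisfy
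\begin{equation}\label{eq:decomp}
\theta_\ell^2=\|z\|_2^2+\|w\|_2^2,\qquad r=(\Phi z)\odot\xi+g\odot Bw+e .
\end{equation}

\begin{lemma}\label{lem:grad}
For each $\ell<J$ it is likely that
\begin{equation}\label{eq:grad}
\max_{|T|\le2s}\|(\Delta_\ell-z)_T\|_2\le4\delta_0(\theta_\ell+\nu).
\end{equation}
If $e=0$ and $m\ge C\mu^2N$, there is a single likely event on which~\eqref{eq:grad} holds for every $\ell\ge J$ with $\theta_\ell\le n^{-2}$.
\end{lemma}

\begin{proof}
Let $\ell<J$, and let $S$ be the complement of $\Omega_0\cup\dots\cup\Omega_\ell$. Each index belongs to $S$ independently with probability $\pi_\ell=\frac12-\frac\ell{4J}\ge\frac14$. Condition on $\Omega_0,\dots,\Omega_\ell$ and on the rows of $B$ outside $S$. This fixes $u_\ell$ and $v_\ell$. The rows in $S$ remain independent standard Gaussian, and each $p\in S$ lies in $\Omega_{\ell+1}$ independently with probability $1/(4J\pi_\ell)\le1/J$. By~\eqref{eq:decomp}, the conditional mean of $\Delta_\ell$ is
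\[
\bar\Delta=\frac1{m\pi_\ell}\Phi^\hh(\mathbf 1_S\odot\Phi z).
\]
Apply Lemma~\ref{lem:kmr} to $\gamma_p=\pm\pi_\ell^{-1/2}\mathbf 1\{p\in S\}$ with independent random signs. It shows that, on a likely event for $S$, we have $\|(\bar\Delta-z)_T\|_2\le2\delta_0\|z\|_2$ for all $|T|\le2s$.

Each entry of $\Delta_\ell$ is a sum of conditionally independent terms $W_p$. Since $\E|\xi_p|^{2j}=j!$, H\"older's inequality gives
\[
\E|W_p|^j\le\frac{j!}J\Bigl(\frac{4J\sigma_p}m\Bigr)^j,\qquad\sigma_p=|(\Phi z)_p|+|g_p|\,\|w\|_2+|e_p| .
\]
Here $\max_p\sigma_p^2\le\sum_p\sigma_p^2\le Cm(\theta_\ell+\nu)^2$. By~\eqref{eq:bernstein} and a union bound over the entries, it is likely that
\[
\|\Delta_\ell-\bar\Delta\|_\infty\le\frac{CJ\ln n}{\sqrt m}(\theta_\ell+\nu).
\]
After multiplication by $\sqrt{2s}$, this is at most $2\delta_0(\theta_\ell+\nu)$ by~\eqref{eq:bdcond}. The first claim follows.

For the second claim we use three likely events, none of which refers to the iterates. The first is the conclusion of Lemma~\ref{lem:kmr} for $\gamma=\zeta$. The second is $\max_p\|b_p\|_2^2\le n$, which is likely because $n/R$ is large. The third is
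\begin{equation}\label{eq:cross}
\tfrac1m\bigl\|\bigl(\Phi^\hh(\bar\zeta\odot g\odot Bw')\bigr)_T\bigr\|_2\le\delta_0\|w'\|_2\quad\text{for all }w'\perp v,\ |T|\le2s .
\end{equation}
To verify it, condition on $\zeta$ in the first event. The restriction of $B$ to $v^\perp$ is still standard Gaussian. Apply~\eqref{eq:chevet} to this restriction, with
\[
\mathcal S=\{\zeta\odot\bar g\odot\Phi x:\ x\text{ is a $2s$-sparse unit vector}\}.
\]
The elements of $\mathcal S$ have norm at most $2\mu\sqrt m$. Since $\|x\|_1\le\sqrt{2s}$ and $\|\zeta\odot g\|_2\le2\sqrt m$, the expectation in~\eqref{eq:chevet} is at most $C\sqrt{sm\ln n}$. Using $\mu^2\le s$, we obtain~\eqref{eq:cross} with the constant $C\sqrt{(\mu^2N+s\ln n)/m}\le\delta_0$.

Now let $\ell\ge J$ and $\theta_\ell\le n^{-2}$. Write $\alpha=|\alpha|\varphi$ and $\zeta'=\bar\varphi\zeta$. Then $\|v_\ell-\bar\varphi v\|_2\le2\theta_\ell$, so $\|\xi-\zeta'\|_\infty\le2\sqrt n\,\theta_\ell$. Also $w=w'+\|w\|_2^2v$ with $w'\perp v$. By~\eqref{eq:decomp},
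\[
\bar\xi\odot r=|\zeta|^2\odot\Phi z+\overline{\zeta'}\odot g\odot Bw'+r',
\]
where
\[
r'=(|\xi|^2-|\zeta|^2)\odot\Phi z+\overline{(\xi-\zeta')}\odot g\odot Bw+\|w\|_2^2\,\overline{\zeta'}\odot\zeta\odot g .
\]
The second event gives $\|r'\|_2\le(4+2+1)n\theta_\ell^2\sqrt{2m}$. The columns of $\Phi$ indexed by $T$ form a matrix of spectral norm at most $\sqrt{2m}$. Using the first and third events for the other two terms, we arrive at
\[
\|(\Delta_\ell-z)_T\|_2\le2\delta_0\theta_\ell+\delta_0\theta_\ell+14n\theta_\ell^2\le4\delta_0\theta_\ell ,
\]
because $14n\theta_\ell\le14/n\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bd}]
We work on the events of Lemmas~\ref{lem:init},~\ref{lem:ls} and~\ref{lem:grad}, and of Lemma~\ref{lem:kmr} for $\gamma=\zeta$. Their total failure probability is $O(Jn^{-3})$. This is at most $1/n$, since $J\le n$ and $n$ is large.

Suppose that $\theta_\ell\le1$, that $|\alpha|\ge\frac12$, and that~\eqref{eq:grad} holds. This is the case for $\ell=0$. Put $u'=\tilde u/\alpha$ and $v'=\alpha\tilde v$, so that $u_{\ell+1}v_{\ell+1}^\top=u'v'^\top$. The bound for $\Hs$ in Lemma~\ref{lem:proj} holds equally for complex vectors. Since $u_\ell+\Delta_\ell-\alpha u=\Delta_\ell-z$, it gives
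\[
\beta:=\|u'-u\|_2\le16\delta_0(\theta_\ell+\nu)\le2^{-8}.
\]
In particular, $\|\Phi u'-g\|_2\le\sqrt{2m}\,\beta\le\sqrt m/16$.

The vector $v'$ solves the least squares problem with $u'$ in place of $\tilde u$. Hence $((\Phi u')\odot B(v'-v))_{\Omega_0}$ is an orthogonal projection of $(y-(\Phi u')\odot\zeta)_{\Omega_0}$. Lemmas~\ref{lem:ls} and~\ref{lem:kmr} yield
\[
\tfrac1{16}\sqrt m\,\|v'-v\|_2\le\|\zeta\odot\Phi(u-u')\|_2+\|e\|_2\le\sqrt m\,(2\beta+\nu).
\]
Since $\|u'\|_2\le2$, we conclude that
\[
\theta_{\ell+1}\le\beta+2\|v'-v\|_2\le65\beta+32\nu\le\tfrac14\theta_\ell+33\nu .
\]

For $\nu\le\frac1{132}$ this gives $\theta_{\ell+1}\le\frac12$. Hence $\tilde v\ne0$, and~\eqref{eq:decomp} implies $|v_{\ell+1}^\hh v|^2\ge\frac34$. By induction, $\theta_\ell\le4^{-\ell}+44\nu$ for all $\ell\le J$. If $e=0$ and $m\ge C\mu^2N$, then $\theta_J\le4^{-J}\le n^{-2}$, and the second part of Lemma~\ref{lem:grad} continues the induction for all $\ell$.
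\end{proof}

\end{document}
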